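# Weight dependence of the Poincaré and log-Sobolev constants of mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varrho_p$ and $\alpha_p$ be the optimal Poincaré and log-Sobolev constants of a mixture $(1-p)\mu_0+p\mu_1$ on $\mathbb R^n$. This work asks how these constants can rise and fall with the weight $p$. For arbitrary components, the weights at which a Poincaré inequality with a given constant holds form at most two intervals. In dimension $n\ge3$, every strict ranking of finitely many prescribed weights that is compatible with this property is the ranking by $\varrho_p$ for some pair of components. The log-Sobolev constant obeys no such restriction. In every dimension, for suitable components, an affine rescaling of $\alpha_p$ approximates any given continuous function on a compact subinterval of $(0,1)$. Finally, if both components satisfy a log-Sobolev inequality, the limits of $\varrho_p$ and $\alpha_p\log(1/p)$ as $p\to0$ are identified. This gives the exact blow-up rate for the mixture of a uniform and a Gaussian measure in every dimension.

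**Keywords:** Poincaré inequality; log-Sobolev inequality; mixture; spectral gap; logarithmic mean; Dirichlet eigenvalue.

## 1. Introduction

Two probability measures $\mu_0$ and $\mu_1$ on $\mathbb R^n$ generate the mixtures
$$\mu_p:=q\,\mu_0+p\,\mu_1,\qquad p\in[0,1],\quad q:=1-p .$$
No absolute continuity is assumed unless it is stated. Test functions are bounded $C^1$ functions with bounded gradient.

**Definition 1** (Optimal constants). For a probability measure $\mu$, let $\varrho(\mu)$ and $\alpha(\mu)$ be the suprema in $[0,\infty]$ of the numbers $\varrho,\alpha\ge0$ such that all test functions satisfy
$$\varrho\operatorname{Var}_\mu[f]\le\int|\nabla f|^2\,d\mu\qquad\text{and}\qquad \alpha\operatorname{Ent}_\mu[f^2]\le2\int|\nabla f|^2\,d\mu ,$$
respectively. Here $\operatorname{Ent}_\mu[g]=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu$. For a mixture, $\varrho_p:=\varrho(\mu_p)$ and $\alpha_p:=\alpha(\mu_p)$.

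Chafaï and Malrieu [1] estimated $\varrho_p$ and $\alpha_p$, mainly on the line. They found that $1/\varrho_p$ may stay bounded as $p\to0$ while $1/\alpha_p$ grows like $\log(1/p)$. Schlichting [2] obtained bounds in all dimensions in terms of the $\chi^2$-distances between the components. Chen, Chewi and Niles-Weed [3] bounded $1/\alpha_p$ uniformly in $p$ for log-Sobolev components when both distances are finite. Spectral gap bounds in terms of overlap go back to Madras and Randall [4]. Sharp asymptotics are known for Gibbs measures at low temperature [5], and an exact logarithmic rate for a particular two-level model appears in [6, Theorem 7.7].

These estimates do not decide which of two weights has the better constant. This leads to the following question, which seems not to have been studied. *If several weights are ranked by the optimal constant of the mixture, which rankings can occur?*

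For the Poincaré constant there is a universal restriction. For all components and all $p_1<\dots<p_5$,
$$\max\{\varrho_{p_2},\varrho_{p_4}\}\ \ge\ \min\{\varrho_{p_1},\varrho_{p_3},\varrho_{p_5}\}.\tag{1}$$
This is Theorem 3. Theorem 7 is the converse for $n\ge3$: every strict ranking of prescribed weights that respects (1) occurs. For the log-Sobolev constant, every strict ranking of finitely many weights in $(0,1)$ occurs, in every dimension (Theorem 11). In both constructions the components are smooth and satisfy the assumptions of [2] and [3].

The behavior at the ends of $[0,1]$ can be found exactly as well. If $\alpha_0,\alpha_1>0$, a single variational constant $\beta\in[0,\infty]$ gives
$$\lim_{p\to0}\varrho_p=\min\{\varrho_0,\beta\}\qquad\text{and}\qquad\lim_{p\to0}\alpha_p\log\frac1p=2\beta .$$
For the mixture of a uniform and a Gaussian measure, this proves that the logarithmic rate is optimal in higher dimensions, as suggested in [2, Section 4.4], and identifies its prefactor.

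The decompositions of variance and entropy are used as in [1,2]. Prescribing spectral data on a graph and then passing to a continuous space is an idea of Colin de Verdière [7]. The integral representation of the logarithmic mean used below belongs to the theory of operator means [8].

Section 2 treats the Poincaré inequality and Section 3 the log-Sobolev inequality. Section 4 contains examples. The passage from graphs to smooth densities is proved in the appendix.

## 2. Poincaré inequality

Mean, variance and entropy under $\mu_p$ are written $\mathrm E_p$, $\operatorname{Var}_p$ and $\operatorname{Ent}_p$. Further, let
$$\mathcal E_p(f):=\int|\nabla f|^2\,d\mu_p,\qquad \Delta(f):=\mathrm E_1[f]-\mathrm E_0[f].$$
For a level $\lambda\in(0,\infty)$, consider the quadratic form
$$Q_p(f):=\lambda^{-1}\mathcal E_p(f)-\operatorname{Var}_p[f].$$
It is nonnegative exactly when $\varrho_p\ge\lambda$. The energy is affine in $p$, and $\operatorname{Var}_p=q\operatorname{Var}_0+p\operatorname{Var}_1+pq\,\Delta^2$. Hence, for $0<p<1$,
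$$Q_p(f)=pq\left(\frac{Q_0(f)}p+\frac{Q_1(f)}q-\Delta(f)^2\right).\tag{2}$$
The restriction (1) comes from varying the test function and the weight together.

**Lemma 2** (Convexity in function and weight). *If $\lambda\le\min\{\varrho_0,\varrho_1\}$, then $\{p\in[0,1]:\varrho_p<\lambda\}$ is an interval, possibly empty.*

*Proof.* The forms $Q_0$ and $Q_1$ are nonnegative. By (2), a function with $Q_p(f)<0$ has $\Delta(f)\neq0$ and can be scaled so that $\Delta(f)=1$. The set in question is therefore the projection to the $p$-axis of
$$\Big\{(f,p):\ 0<p<1,\quad \Delta(f)=1,\quad \frac{Q_0(f)}p+\frac{Q_1(f)}{1-p}<1\Big\}.$$
For a nonnegative quadratic form $Q$ and $t>0$, one has $Q(f)/t=\sup_g\,(2Q(f,g)-tQ(g))$, which is jointly convex in $(f,t)$. So the displayed set is convex, and so is its projection. ∎

**Theorem 3** (Two intervals). *For arbitrary $\mu_0,\mu_1$ and $0\le p_1<\dots<p_5\le1$, inequality (1) holds. Equivalently, for every $\lambda>0$ the set $\{p\in[0,1]:\varrho_p\ge\lambda\}$ is a union of at most two intervals.*

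*Proof.* Suppose (1) fails, and choose $\lambda$ strictly between its two sides. The measures $\mu_p$ with $p\in[p_1,p_5]$ are the mixtures of $\mu_{p_1}$ and $\mu_{p_5}$. Lemma 2 applies to this pair, so $\varrho_{p_2},\varrho_{p_4}<\lambda$ implies $\varrho_{p_3}<\lambda$. This is a contradiction.

For the equivalence, note that a subset of $[0,1]$ has at least three connected components exactly when there are five increasing points of which it contains only the first, third and fifth. ∎

**Corollary 4.** *The function $p\mapsto\min\{\varrho_p,\varrho_0,\varrho_1\}$ is quasi-convex, that is, its sublevel sets are intervals. If an isometry exchanges $\mu_0$ and $\mu_1$, this function is symmetric about $1/2$ and nonincreasing on $[0,1/2]$.*

*Proof.* The first statement is Lemma 2. In the symmetric case $\varrho_p=\varrho_{1-p}$, so every nonempty sublevel set is an interval centered at $1/2$. ∎

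The method of [2] distributes the mean-difference $\Delta$ between the two components. The next lemma shows that, for bounds uniform in $p$, an optimal distribution loses nothing. It is also needed for the converse of Theorem 3.

**Lemma 5** (Common centering). *One has $\varrho_p\ge\lambda$ for all $p\in[0,1]$ if and only if there is a linear functional $\omega$ on the test functions with $\omega[1]=1$ and*
$$\lambda\,\mathrm E_p\big[(f-\omega[f])^2\big]\le\mathcal E_p(f)\qquad\text{for all } f \text{ and all } p\in[0,1].\tag{3}$$

*Proof.* Sufficiency holds because the mean minimizes the quadratic deviation.

Conversely, let $\varrho_p\ge\lambda$ for all $p$. Taking the infimum over $p$ of the bracket in (2) gives
$$|\Delta(f)|\le\sqrt{Q_0(f)}+\sqrt{Q_1(f)}.$$
By the Hahn–Banach theorem, the functional $(f,f)\mapsto\Delta(f)$ extends to all pairs $(f,g)$ and remains dominated by the seminorm $\sqrt{Q_0(f)}+\sqrt{Q_1(g)}$. Thus $\Delta=\Delta_0+\Delta_1$ with linear functionals satisfying $\Delta_i^2\le Q_i$.

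Put $\omega:=\mathrm E_0+\Delta_0=\mathrm E_1-\Delta_1$. Then $\omega[1]=1$, and for $i=0,1$
$$\mathrm E_i\big[(f-\omega[f])^2\big]=\operatorname{Var}_i[f]+\Delta_i(f)^2\le\lambda^{-1}\mathcal E_i(f).$$
Both sides of (3) are affine in $p$, so (3) follows. ∎

The converse of Theorem 3 is first proved on graphs. A *network* is a finite connected graph with vertex set $X$, $|X|\ge2$, together with probability vectors $m_0,m_1$ on $X$ and positive conductances $c_0,c_1$ on the edges. Put
$$m_p=qm_0+pm_1,\qquad c_p=qc_0+pc_1,\qquad \mathcal E_p(f)=\sum_{\text{edges }\{x,y\}}c_p(x,y)\,(f(x)-f(y))^2 .$$
The constants $\varrho_p$ and $\alpha_p$ of a network are defined with this measure and this energy. Identity (2) and Lemma 5 hold with the same proofs. The integral of $f$ against a signed measure $\zeta$ on $X$ is written $\zeta[f]$.

A network is called *complete* if all pairs of vertices are edges and $m_0,m_1$ are strictly positive. In that case $p\mapsto\varrho_p$ is positive, finite, continuous and semialgebraic. If $\varrho_p>\lambda$, then $Q_p$ is positive definite modulo constants, and a signed measure $\zeta$ of total mass zero has the dual norm
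$$\|\zeta\|_p^2:=\sup_{f\text{ nonconstant}}\frac{\zeta[f]^2}{Q_p(f)} .$$

The next lemma attaches a vertex of small mass. This cuts off the function $\varrho_p$ near the level $\lambda$, with control over the side of $\lambda$ on which the new constant lies.

**Lemma 6** (Adding a vertex). *Consider a complete network and a level $\lambda>0$. Let $k_p$ be a signed measure on $X$ and $\ell(p)$ a real number, both affine in $p$. Put $\kappa_p:=k_p(X)$ and, wherever $\varrho_p>\lambda$,*
$$G(p):=\ell(p)+\kappa_p^2-\|k_p-\kappa_pm_p\|_p^2 .\tag{4}$$
*There are complete networks on $X\cup\{*\}$, indexed by small $\varepsilon>0$, whose constants $\varrho_p^\varepsilon$ have the following properties.*

1. *For every $p$, $\varrho^\varepsilon_p\to\min\{\varrho_p,\lambda\}$ as $\varepsilon\to0$.*
2. *If $\varrho_p>\lambda$ and $G(p)>0$ on a compact set, then $\varrho_p^\varepsilon>\lambda$ on that set for small $\varepsilon$.*
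3. *If $\varrho_p>\lambda$ and $G(p)<0$ at a point $p$, then $\varrho_p^\varepsilon<\lambda$ for small $\varepsilon$.*

*Proof.* Replacing $(k,\ell)$ by $(\eta k,\eta^2\ell)$ multiplies $G$ by $\eta^2$. Hence it may be assumed that $\nu_p:=m_p+k_p$ is strictly positive for all $p\in[0,1]$. Let $b_p:=\ell(p)-1-2\kappa_p$, and let $u$ be the uniform probability on $X$. Keep the old conductances and define, for $x\in X$,
$$m_p^\varepsilon(x)=m_p(x)-\varepsilon\nu_p(x),\qquad m_p^\varepsilon(*)=\varepsilon(1+\kappa_p),\qquad c_p^\varepsilon(x,*)=\lambda\varepsilon\,\nu_p(x)+\lambda\varepsilon^2b_p\,u(x).$$
These quantities are affine in $p$ and positive for small $\varepsilon$, and $m_p^\varepsilon$ has total mass one.

Modulo constants, a function on $X\cup\{*\}$ is given by its restriction $f$ to $X$, normalized by $m_p[f]=0$, and its value $s$ at $*$. Its energy and variance are
$$\begin{aligned}
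\mathcal E_p^\varepsilon&=\mathcal E_p(f)+\lambda\varepsilon\,\nu_p[(s-f)^2]+\lambda\varepsilon^2b_p\,u[(s-f)^2],\\
\operatorname{Var}_p^\varepsilon&=\operatorname{Var}_p[f]-\varepsilon\nu_p[f^2]+\varepsilon(1+\kappa_p)s^2-\varepsilon^2\big(\nu_p[s-f]\big)^2 .
\end{aligned}$$
After the substitution $s=\sigma/\sqrt\varepsilon$, these forms in $(f,\sigma)$ converge to
$$\mathcal E_p(f)+\lambda(1+\kappa_p)\sigma^2\qquad\text{and}\qquad\operatorname{Var}_p[f]+(1+\kappa_p)\sigma^2 .$$
The second limit is positive definite, so the minimum of the quotient converges. This proves the first assertion.

In $Q_p^\varepsilon=\lambda^{-1}\mathcal E_p^\varepsilon-\operatorname{Var}_p^\varepsilon$ the terms of order $\varepsilon s^2$ cancel, leaving
$$Q_p^\varepsilon=Q_p(f)-2\varepsilon s\,\nu_p[f]+2\varepsilon\nu_p[f^2]+\varepsilon^2\big(\nu_p[s-f]\big)^2+\varepsilon^2b_p\,u[(s-f)^2].$$
Now substitute $s=\sigma/\varepsilon$. Since $m_p[f]=0$, one has $\nu_p[f]=(k_p-\kappa_pm_p)[f]$. Therefore, uniformly in $p$,
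$$Q_p^\varepsilon=Q_p(f)-2\sigma\,(k_p-\kappa_pm_p)[f]+\sigma^2\big(\kappa_p^2+\ell(p)\big)+O(\varepsilon)\big(|f|^2+\sigma^2\big).$$
If $\varrho_p>\lambda$, the minimum over $f$ of the limiting form is $\sigma^2G(p)$. That form is thus positive definite if $G(p)>0$, and it takes a negative value if $G(p)<0$. The third assertion follows at once, and the second follows by compactness. ∎

**Theorem 7** (All rankings by the Poincaré constant). *Let $n\ge3$, let $0\le p_1<\dots<p_N\le1$, and let $y_1,\dots,y_N$ be distinct real numbers. The following are equivalent.*

*(a) There are probability measures $\mu_0,\mu_1$ on $\mathbb R^n$ with $\varrho_{p_i}<\varrho_{p_j}$ whenever $y_i<y_j$.*

*(b) For all indices $a<b<c<d<e$, one has $\max\{y_b,y_d\}>\min\{y_a,y_c,y_e\}$.*

*In (a), the components can be chosen with smooth positive densities, with $\alpha_0,\alpha_1>0$, and with both $\chi^2$-distances finite.*

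*Proof.* Theorem 3 shows that (a) implies (b). Assume (b). A complete graph can be drawn in $\mathbb R^3$ with straight edges and no crossings. By Lemma A1, it is therefore enough to construct a complete network with the required ranking.

Enumerate the indices so that $y_{i_1}<\dots<y_{i_N}$, and write $x_j:=p_{i_j}$. By (b), each set $\{i_{j+1},\dots,i_N\}$ consists of at most two maximal blocks of consecutive integers. Let $H_j$ be the union of the intervals $[p_a,p_b]$ over these blocks $\{a,\dots,b\}$. Then $H_j$ is compact, $x_{j+1}\in H_j$, and $H_{j+1}\subset H_j\setminus\{x_{j+1}\}$.

It is shown by induction on $j=0,\dots,N-1$ that some complete network satisfies
$$\varrho_{x_1}<\dots<\varrho_{x_j}<\min_{p\in H_j}\varrho_p .\tag{5}$$
For $j=0$ any complete network will do. For $j=N-1$, (5) is the required ranking.

Suppose (5) holds for some $j\le N-2$, and put $x:=x_{j+1}$. Choose $\lambda>0$ below $\min_{H_j}\varrho$ and above $\varrho_{x_1},\dots,\varrho_{x_j}$. Since $\varrho$ is semialgebraic, excluding finitely many values of $\lambda$ ensures that $\varrho$ has a nonzero derivative wherever it equals $\lambda$.

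It suffices to find $k$ and $\ell$ for which the function (4) satisfies
$$G(x)<\min_{H_{j+1}}G.\tag{6}$$
Indeed, after adding a constant to $\ell$, one has $G(x)<0<\min_{H_{j+1}}G$. For small $\varepsilon$, Lemma 6 then gives $\varrho^\varepsilon_x<\lambda<\min_{H_{j+1}}\varrho^\varepsilon$. It also gives $\varrho_x^\varepsilon\to\lambda$ and $\varrho^\varepsilon_{x_i}\to\varrho_{x_i}<\lambda$ for $i\le j$. So the new network satisfies (5) for $j+1$.

There are three cases.

*Case 1: $x$ is the smallest or the largest point of $H_j$.* Take $k=0$, and $\ell(p)=p$ or $\ell(p)=-p$, respectively.

*Case 2: $H_j$ is one interval and $x$ is an interior point.* Choose $\lambda'$ with $\lambda<\lambda'<\min_{H_j}\varrho$. Apply Lemma 5 at level $\lambda'$, with the endpoints of $H_j$ as the two components. It provides a signed measure $\omega$ of mass one such that, for $p\in H_j$,
$$\big((\omega-m_p)[f]\big)^2\le\frac{\mathcal E_p(f)}{\lambda'}-\operatorname{Var}_p[f]\le\frac\lambda{\lambda'}\,Q_p(f).$$
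Take $k_p=(p-x)\,\omega$ and $\ell=0$. Then $G(x)=0$, and on $H_j$
$$G(p)=(p-x)^2\big(1-\|\omega-m_p\|_p^2\big)\ge\Big(1-\frac\lambda{\lambda'}\Big)(p-x)^2 .$$
This gives (6).

*Case 3: $H_j$ consists of two intervals and Case 1 does not apply.* Since $H_{j+1}$ has at most two components, $x$ is an endpoint of the gap between the intervals. By the symmetry $p\mapsto1-p$, assume that $x$ is the right endpoint of the left interval.

The gap contains one of $x_1,\dots,x_j$, where $\varrho<\lambda$. Hence the first point $r>x$ with $\varrho_r=\lambda$ lies inside the gap, and $\varrho'_r<0$. Let $g$ be a nonconstant function with $Q_r(g)=0$. Since $Q_r\ge0$, the linear functional $Q_r(g,\cdot)$ vanishes. The functional $Q_p(g,\cdot)$ is a polynomial of degree at most two in $p$, so
$$k_p:=\frac{Q_p(g,\cdot)}{p-r}$$
is an affine family of signed measures of mass zero.

Write $Q_p(g)=A(p-r)^2+B(p-r)$. The function $p\mapsto Q_p(g)-(\varrho_p/\lambda-1)\operatorname{Var}_p[g]$ is nonnegative and vanishes at $r$. Its derivative at $r$ is zero, which gives
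$$B=\lambda^{-1}\varrho_r'\operatorname{Var}_r[g]<0.$$
With $\ell=0$, it follows that on $H_j$
$$G(p)=-\frac{Q_p(g)}{(p-r)^2}=-A+\frac{|B|}{p-r}.$$
On the left interval this function is strictly decreasing and smaller than $-A$. On the right interval it is larger than $-A$. Its unique minimum on $H_j$ is therefore at $x$, which proves (6). ∎

**Remark 8.** The ranking $2,1,4,3,6,5,\dots$ satisfies (b). So $\varrho_p$ can have arbitrarily many local minima, although no superlevel set has three components. The assumption $n\ge3$ is used only to draw the complete graph. Whether further restrictions hold for $n=1,2$ is not decided here.

The limit $p\to0$ involves one more constant. For $t>0$, let $\beta(t)\in[0,\infty]$ be the optimal constant in
$$\beta(t)\,\mathrm E_1\big[(f-\mathrm E_0[f])^2\big]\le\mathcal E_1(f)+t\,\mathcal E_0(f).\tag{7}$$
It is nondecreasing in $t$. Put $\beta:=\lim_{t\to\infty}\beta(t)$.

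**Proposition 9.** *If $\varrho_0>0$, then $\lim_{p\to0}\varrho_p=\min\{\varrho_0,\beta\}$.*

*Proof.* Normalize $\mathrm E_0[f]=0$. Then $\operatorname{Var}_p[f]=q\operatorname{Var}_0[f]+p\,\mathrm E_1[f^2]-p^2\,\mathrm E_1[f]^2$, and so
$$pq\,\mathrm E_1[f^2]\le\operatorname{Var}_p[f]\le q\operatorname{Var}_0[f]+p\,\mathrm E_1[f^2].$$
The left inequality yields $q\varrho_p\le\beta(q/p)\le\beta$. Testing with a fixed function yields $\limsup_{p\to0}\varrho_p\le\varrho_0$.

If $\beta(t)>0$, the right inequality and (7) give
$$\frac1{\varrho_p}\le\max\Big\{\frac1{\varrho_0}+\frac{p\,t}{q\,\beta(t)},\ \frac1{\beta(t)}\Big\}.$$
Let $p\to0$ and then $t\to\infty$. If $\beta=0$, no lower bound is needed. ∎

## 3. Log-Sobolev inequality

The entropy of a mixture splits as
$$\operatorname{Ent}_p[f^2]=q\operatorname{Ent}_0[f^2]+p\operatorname{Ent}_1[f^2]+\operatorname{Ent}_{\pi_p}[g^2],\qquad g(i):=\sqrt{\mathrm E_i[f^2]},\tag{8}$$
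where $\pi_p=q\delta_0+p\delta_1$ on $\{0,1\}$. The last term is governed by the logarithmic mean
$$\Lambda(p,q):=\int_0^1p^aq^{1-a}\,da,$$
which equals $(p-q)/(\log p-\log q)$ for $p\ne q$. The following result is due to Higuchi and Yoshida and to Diaconis and Saloff-Coste; see [9, Theorem A.2].

**Lemma 10** (Two-point inequality). *For $0<p<1$, the smallest $C$ such that $\operatorname{Ent}_{\pi_p}[g^2]\le C\,(g(1)-g(0))^2$ for all $g:\{0,1\}\to\mathbb R$ is $C=pq/\Lambda(p,q)$.*

The reciprocal of this constant can be approximated by the resistance of a chain of edges, and there is room to perturb that resistance in every direction. This rules out any analogue of Theorem 3.

**Theorem 11** (Every shape occurs). *Let $n\ge1$, let $J\subset(0,1)$ be a compact interval, let $h:J\to\mathbb R$ be continuous, and let $\delta>0$. There are probability measures $\mu_0,\mu_1$ on $\mathbb R^n$ and numbers $A>0$, $B\in\mathbb R$ with*
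$$\sup_{p\in J}|A\alpha_p+B-h(p)|<\delta\qquad\text{and}\qquad\min\{\alpha_0,\alpha_1\}>\max_{p\in J}\alpha_p .$$
*The components have smooth positive densities, and both $\chi^2$-distances are finite. In particular, every strict ranking of finitely many weights in $(0,1)$ is the ranking by $\alpha_p$ for some pair of components.*

*Proof.* For a function $v$ on $(0,\infty)$, write $Sv(p):=\int_0^\infty\frac{v(u)}{p+uq}\,du$. For $0<a<1$, Euler's integral gives
$$\int_0^\infty\frac{u^{a-1}}{p+uq}\,du=\frac{\pi}{\sin\pi a}\,p^{a-1}q^{-a}.$$
Multiplying by $\sin(\pi a)/\pi$ and integrating in $a$ yields
$$R^*(p):=\frac{\Lambda(p,q)}{pq}=Sw(p),\qquad w(u):=\frac1\pi\int_0^1u^{a-1}\sin(\pi a)\,da .$$
The function $w$ is continuous and strictly positive.

The functions $Sv$ with $v\in C_c(0,\infty)$ are dense in $C(J)$. Indeed, a signed measure $\zeta$ annihilating them satisfies $\int_J(p+uq)^{-1}d\zeta(p)=0$ for all $u>0$. Expansion in powers of $1/u$ shows that $q^{-1}\zeta$ annihilates all polynomials in $p/q$, so $\zeta=0$.

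Choose $v\in C_c(0,\infty)$ with $|Sv/R^*-h|<\delta/2$ on $J$. For small $\eta>0$ the function $w-\eta v$ is positive, and $R:=S(w-\eta v)$ satisfies $R^*/R=1+\eta\,Sv/R^*+O(\eta^2)$ on $J$. Fix $\eta$ so small that
$$\sup_{J}\Big|\frac1\eta\Big(\frac{R^*}{R}-1\Big)-h\Big|<\delta.\tag{9}$$
By uniform approximation on $J$, (9) remains true when $R$ is replaced by a suitable Riemann sum
$$R(p)=\sum_{j=1}^M\frac{w_j}{p+u_jq},\qquad w_j,u_j>0.$$

Consider the path with vertices $0,\dots,M$. Put $m_0=\delta_0$ and $m_1=\delta_M$, and give the $j$-th edge the conductance $(p+u_jq)/w_j$. The minimal energy of a function with given end values is $(f(M)-f(0))^2/R(p)$. By Lemma 10, this network has log-Sobolev constant $2R^*(p)/R(p)$ for $0<p<1$. At $p=0$ and $p=1$ the constant is infinite.

The path can be drawn on a line in $\mathbb R^n$. Lemma A1 therefore gives components $\mu_0^\varepsilon,\mu_1^\varepsilon$ with
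$$\frac{\alpha(\mu_p^\varepsilon)}\varepsilon\to\frac{2R^*(p)}{R(p)}\quad(0<p<1),\qquad \frac{\alpha(\mu_i^\varepsilon)}\varepsilon\to\infty\quad(i=0,1).$$
The density of $\mu_p^\varepsilon$ with respect to $\mu^\varepsilon_{p'}$ lies between $p/p'$ and $q/q'$. By the perturbation principle recalled in the appendix, $\log\alpha(\mu^\varepsilon_p)$ is a $1$-Lipschitz function of $\log(p/q)$. The convergence is thus uniform on $J$. For small $\varepsilon$, the claim follows from (9) with $A=1/(2\eta\varepsilon)$ and $B=-1/\eta$. ∎

As $p\to0$, the log-Sobolev constant is governed by the same number $\beta$ as the Poincaré constant.

**Theorem 12** (Exact logarithmic rate). *If $\alpha_0>0$ and $\alpha_1>0$, then*
$$\lim_{p\to0}\alpha_p\log\frac1p=2\beta\quad\text{in }[0,\infty].$$

*Proof.* Write $\Lambda=\Lambda(p,q)$, so that $1/\Lambda\sim\log(1/p)$. The lower bound uses the estimate of the coarse-grained entropy from [2, Section 3]. For $g$ as in (8), the triangle inequality in $L^2(\mu_0\otimes\mu_1)$ gives
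$$(g(1)-g(0))^2\le\iint(f(y)-f(x))^2\,d\mu_0(x)\,d\mu_1(y)=\operatorname{Var}_0[f]+\mathrm E_1\big[(f-\mathrm E_0[f])^2\big].$$
Let $\beta(t)>0$. Combining this with (7), (8), Lemma 10 and $\varrho_0\ge\alpha_0$ gives
$$\frac2{\alpha_p}\le\max\Big\{\frac2{\alpha_0}+\frac p\Lambda\Big(\frac1{\alpha_0}+\frac t{\beta(t)}\Big),\ \frac2{\alpha_1}+\frac q{\Lambda\,\beta(t)}\Big\}.$$
Since $p/\Lambda\to0$, it follows that $\liminf_{p\to0}\alpha_p\log(1/p)\ge2\beta(t)$. This is trivial if $\beta(t)=0$. Letting $t\to\infty$ proves the lower bound.

For the upper bound, assume $\beta<\infty$. Since $\beta(p^{-2})\le\beta$, there are test functions $f_p$ with
$$\mathrm E_0[f_p]=0,\qquad \mathrm E_1[f_p^2]=1,\qquad\mathcal E_1(f_p)+p^{-2}\mathcal E_0(f_p)\le\beta+p.\tag{10}$$
They satisfy $\mathcal E_p(f_p)\le p(\beta+p)$ and $a_p:=\mathrm E_0[f_p^2]\le\mathcal E_0(f_p)/\alpha_0=O(p^2)$. Keeping only the last term in (8) gives
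$$\operatorname{Ent}_p[f_p^2]\ge qa_p\log a_p-(p+qa_p)\log(p+qa_p)=(1+o(1))\,p\log\frac1p .$$
Hence $\limsup_{p\to0}\alpha_p\log(1/p)\le2\beta$. ∎

**Corollary 13.** *Let $\alpha_0,\alpha_1>0$. If $\varrho_p$ is discontinuous at $p=0$, then*
$$\lim_{p\to0}\alpha_p\log\frac1p=2\lim_{p\to0}\varrho_p<\infty.$$
*If $\mu_1\ll\mu_0$, then $\varrho_p\to\varrho_0$ and $1/\alpha_p=o(\log(1/p))$ as $p\to0$.*

*Proof.* By Proposition 9, a discontinuity means $\lim_{p\to0}\varrho_p=\beta<\varrho_0$. The first claim then follows from Theorem 12.

For the second claim, it must be shown that $\beta=\infty$. Otherwise the functions in (10) exist. They tend to zero in $L^2(\mu_0)$, and hence in $\mu_1$-probability. Moreover $\operatorname{Ent}_1[f_p^2]\le2(\beta+1)/\alpha_1$, so the functions $f_p^2$ are uniformly $\mu_1$-integrable. This contradicts $\mathrm E_1[f_p^2]=1$. ∎

## 4. Examples

The following mixtures were estimated in [1] or [2]. The results above give information on their optimal constants.

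### 4.1. Two Gaussian measures with a common covariance

Let $\mu_0=\mathcal N(0,\Sigma)$ and $\mu_1=\mathcal N(y,\Sigma)$, where $\Sigma$ is positive definite with largest eigenvalue $\sigma$. Then $\varrho_0=\varrho_1=1/\sigma$. Testing with truncations of a linear function along the top eigenvector shows that $\varrho_p\le1/\sigma$ for all $p$.

The reflection $x\mapsto y-x$ exchanges the components. By Corollary 4, $\varrho_p$ itself is nonincreasing on $[0,1/2]$ and nondecreasing on $[1/2,1]$. By Corollary 13, it tends to $1/\sigma$ at both ends. The known upper bounds on $1/\varrho_p$ in [2, Section 4.1] increase with $pq$, and the optimal constant $1/\varrho_p$ is now seen to be a nondecreasing function of $pq$ as well.

### 4.2. A uniform and a Gaussian measure

Let $\mu_0$ be uniform on the closed unit ball $B\subset\mathbb R^n$, and let $\mu_1=\gamma$ be the standard Gaussian measure. Both satisfy a log-Sobolev inequality [2, Section 4.4]. Put
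$$\beta_n:=\inf\Big\{\int|\nabla f|^2d\gamma:\ f\in H^1(\gamma),\ \int f^2d\gamma=1,\ f=0\text{ a.e. on }B\Big\}.$$
This is the lowest Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator outside $B$. The embedding $H^1(\gamma)\subset L^2(\gamma)$ is compact, so the infimum is attained and $0<\beta_n<\infty$.

Here $\beta=\beta_n$. Testing (7) with functions in $C_c^\infty(\mathbb R^n\setminus B)$ gives $\beta\le\beta_n$. Conversely, a subsequence of the functions in (10) converges weakly in $H^1(\gamma)$ and strongly in $L^2(\gamma)$. The limit has norm one and energy at most $\beta$. It vanishes on $B$ because $\mathrm E_0[f_p^2]\to0$, so $\beta_n\le\beta$.

In every dimension, therefore,
$$\alpha_p\sim\frac{2\beta_n}{\log(1/p)}\qquad\text{and}\qquad\varrho_p\to\min\{\varrho_0,\beta_n\}\qquad(p\to0).$$
For $n=1$, the function $f(x)=x^2-1$ is positive outside $B$, vanishes on its boundary and solves $-f''+xf'=2f$. Thus $\beta_1=2$, and
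$$\alpha_p\sim\frac4{\log(1/p)},\qquad\lim_{p\to0}\varrho_p=2<\frac{\pi^2}4=\varrho_0 .$$

### 4.3. Two uniform measures on overlapping intervals

Let $\mu_0$ and $\mu_1$ be uniform on $[0,1]$ and $[a,1+a]$, with $0<a<1$; compare [1, Section 4.5.3]. The compactness argument of Section 4.2 identifies $\beta$ with the lowest eigenvalue of $-f''$ on $[1,1+a]$, with a Dirichlet condition at $1$ and a Neumann condition at $1+a$. So $\beta=\pi^2/(4a^2)$, and
$$\alpha_p\sim\frac{\pi^2}{2a^2\log(1/p)},\qquad\varrho_p\to\min\Big\{\pi^2,\frac{\pi^2}{4a^2}\Big\}\qquad(p\to0).$$
The Poincaré constant is discontinuous at $p=0$ exactly when $a>1/2$. In that case, Corollary 4 shows that it is nonincreasing on $[0,1/2]$.

## Appendix A. From networks to smooth densities

Three classical facts are used in this work; see [10].

- One always has $\varrho(\mu)\ge\alpha(\mu)$.
- If $a\le d\nu/d\mu\le b$ with $a>0$, then $\alpha(\nu)\ge(a/b)\,\alpha(\mu)$. This is the Holley–Stroock perturbation principle.
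- By tensorization, convolution with $\mathcal N(0,\sigma^2\mathrm{Id})$ increases each of $1/\varrho$ and $1/\alpha$ by at most $\sigma^2$.

**Lemma A1.** *Let a network with constants $\varrho_p,\alpha_p\in(0,\infty]$ be drawn in $\mathbb R^n$ with straight edges that meet only in common endpoints. For small $\varepsilon>0$ there are probability measures $\mu_0^\varepsilon,\mu_1^\varepsilon$ whose mixtures satisfy*
$$\lim_{\varepsilon\to0}\frac{\varrho(\mu_p^\varepsilon)}\varepsilon=\varrho_p,\qquad\lim_{\varepsilon\to0}\frac{\alpha(\mu_p^\varepsilon)}\varepsilon=\alpha_p\qquad\text{for every }p\in[0,1].$$
*They have smooth positive densities and positive log-Sobolev constants, and both $\chi^2$-distances between them are finite.*

*Proof.* Let $\tau_p$ be the measure that has density $c_p(e)L_e$ with respect to arc length on each edge $e$, where $L_e$ is the length of $e$. For $i=0,1$, put
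$$\nu_i^\varepsilon:=\big(1-\varepsilon\tau_i(\mathbb R^n)\big)m_i+\varepsilon\tau_i,\qquad\mu_i^\varepsilon:=\nu_i^\varepsilon*\mathcal N(0,\varepsilon^4\mathrm{Id}).$$
The $\chi^2$-distances are finite by their joint convexity, since the measures $\nu_i^\varepsilon$ have compact support. Mixing commutes with convolution, and
$$\varepsilon\tau_p\le\nu_p^\varepsilon\le m_p+\varepsilon\tau_p .$$

*Lower bounds.* Fix $p$ and a test function $f$, and put $D:=\int|\nabla f|^2d\tau_p$. Then $\varepsilon D\le\int|\nabla f|^2d\nu_p^\varepsilon$. The Cauchy–Schwarz inequality on each edge gives
$$\sum_ec_p(e)\,(\operatorname{osc}_ef)^2\le D.$$
So the network energy of $f|_X$ is at most $D$. By connectedness, the oscillation of $f$ over the drawn graph is at most $K\sqrt D$. Here and below, $K$, $K'$ and $K_\delta$ denote constants independent of $f$ and $\varepsilon$. Centering at $m_p[f]$ gives
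$$\operatorname{Var}_{\nu_p^\varepsilon}[f]\le\big(\varrho_p^{-1}+K'\varepsilon\big)D .$$

For the entropy it may be assumed that $D>0$. Let $0<\delta<1$, and put
$$b:=m_p[f^2]+\delta D,\qquad\Phi:=f^2\log\frac{f^2}b-f^2+b .$$
Then $0\le\Phi\le(f^2-b)^2/b$, and
$$\operatorname{Ent}_{\nu_p^\varepsilon}[f^2]\le\int\Phi\,d\nu_p^\varepsilon,\qquad m_p[\Phi]\le\operatorname{Ent}_{m_p}[f^2]+\delta D.$$
On the drawn graph, $\big||f|-\sqrt b\big|\le(K+1)\sqrt D$. Together with $b\ge\delta D$, this gives $\int\Phi\,d\tau_p\le K_\delta D$. Therefore
$$\operatorname{Ent}_{\nu_p^\varepsilon}[f^2]\le\big(2\alpha_p^{-1}+\delta+K_\delta\varepsilon\big)D .$$
The convolution adds at most $\varepsilon^4$ to the reciprocal constants. In particular, the log-Sobolev constants are positive. Letting $\varepsilon\to0$ and then $\delta\to0$ proves both lower bounds.

*Upper bounds.* Let $g$ be a function on $X$, and let $\delta>0$. Interpolate $g$ along each edge by a smooth function that is constant near the endpoints and close in $H^1$ to the affine interpolation. Extend it constantly near the vertices and in the normal directions near the edges, and cut it off farther away. This is possible because the edges do not cross.

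The result is a function $f\in C_c^\infty(\mathbb R^n)$ with $f=g$ and $\nabla f=0$ on $X$, and with $\int|\nabla f|^2d\tau_p\le\mathcal E_p(g)+\delta$. Since $|\nabla f|^2$ is Lipschitz,
$$\int|\nabla f|^2d\mu_p^\varepsilon\le\varepsilon\big(\mathcal E_p(g)+\delta\big)+O(\varepsilon^2).$$
The measures $\mu_p^\varepsilon$ converge weakly to $m_p$. Hence the variance of $f$ and the entropy of $f^2$ converge to those of $g$ and $g^2$. Letting $\varepsilon\to0$, then $\delta\to0$, and optimizing over $g$ proves the upper bounds. ∎

## References

1. D. Chafaï, F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 46 (2010), 72–96.
2. A. Schlichting. Poincaré and log-Sobolev inequalities for mixtures. *Entropy* 21 (2019), 89. arXiv:1812.06464.
3. H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.* 281 (2021), 109236.
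4. N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12 (2002), 581–606.
5. G. Menz, A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42 (2014), 1809–1884.
6. *Equilibrium and functional inequalities for colloidal Ornstein–Uhlenbeck dynamics with pair interactions.* Preprint, arXiv:2612.37162 (2026).
7. Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Ann. Sci. École Norm. Sup.* 20 (1987), 599–615.
8. F. Kubo, T. Ando. Means of positive linear operators. *Math. Ann.* 246 (1980), 205–224.
9. P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6 (1996), 695–750.
10. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
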